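\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{enumerate}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{\bf{Remark}}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Non-even finite-window functions of long-memory fractional noise keep its mixing coefficients unless they ignore the level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_i=G(Z_i,\ldots,Z_{i+w-1})$, where $G$ is Borel and $\{Z_i\}$ is a long-range dependent Gaussian process with Hurst index $H$. For $w\ge2$, assume that the covariance is smoothly varying. Call $G$ level invariant if adding the same constant to all its arguments does not change it. If $G$ is neither level invariant nor even, we show that the strong mixing coefficient of $\{X_i\}$ is at least $(2H-1)/4$ at every lag. For fractional Gaussian noise, equality holds from lag $w$ on. If $G$ is even but not level invariant and $H>3/4$, the lower bound is $(4H-3)/4$. Conversely, if $G$ is level invariant and almost everywhere locally constant, and the spectral density is bounded away from zero, then $\{X_i\}$ is absolutely regular at a summable rate. This covers ordinal patterns.
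\end{abstract}

\section*{}
Let $\{Z_i\}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and covariance $\gamma(n)=n^{2H-2}L(n)$, with $1/2<H<1$ and $L$ slowly varying. Given a Borel function $G:\R^w\to\R$, put
\[
X_i=G(Z_i,\ldots,Z_{i+w-1}).
\]
We write $\alpha(n)$, $\beta(n)$ and $\rho(n)$ for the mixing coefficients of $\{X_i\}$.\footnote{Take the $\sigma$-fields generated by $\{X_i,\,i\le0\}$ and by $\{X_i,\,i\ge n\}$. Then $\alpha(n)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ with $A$ in the first and $B$ in the second, $\rho(n)$ is their maximal correlation, and $\beta(n)\in[0,1]$ is the total variation distance between their joint law and the product of the marginals. Strong mixing means $\alpha(n)\to0$. It is implied by absolute regularity, which means $\beta(n)\to0$.}

The example of \citet{Ros} shows that $\{Z_i^2\}$ fails to be strong mixing when $H>3/4$. \citet{BT16} found that strong mixing can fail even when the covariances of $\{X_i\}$ are summable. They proved this for $w=1$ and a polynomial $G$, provided that for some polynomial $Q$ the Hermite rank $m'$ of $Q\circ G$ satisfies
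\begin{equation}\label{eq:BT}
(2H-2)m'+1>0 .
\end{equation}
They later studied how ranks react to level shifts and to finite-window transformations \cite{BT18}. Limit theorems for one family of such transformations, the ordinal patterns, are given by \citet{Bet}.

We ask how large the mixing coefficients are, and whether strong mixing can be decided from $G$ itself. Two symmetries matter. Call $G$ \emph{even} if $G(-z)=G(z)$ a.e., and \emph{level invariant} if $G(z_1+t,\ldots,z_w+t)=G(z)$ a.e.\ for every $t\in\R$. For $w=1$, only a.e.\ constant functions are level invariant. For $w\ge2$ we need $\gamma$ to be \emph{smoothly varying}: with $\nabla$ the forward difference,
\begin{equation}\label{eq:S}
\lim_{n\to\infty}\frac{n^j\,\nabla^j\gamma(n)}{\gamma(n)}=(2H-2)(2H-3)\cdots(2H-1-j),\qquad j=1,2,\ldots
\end{equation}
This holds whenever $L(n)$ has an asymptotic expansion $c_0+c_1/n+\cdots$ with $c_0>0$, as it does for fractional Gaussian noise and for FARIMA processes.

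\begin{Thm}\label{Thm:main}
Let $m=2$ if $G$ is even and $m=1$ otherwise, and put $\delta=(2H-2)m+1$.
\begin{enumerate}[(a)]
\item Suppose that $w=1$ or that (\ref{eq:S}) holds. If $G$ is not level invariant and $\delta>0$, then for every $n\ge1$,
\[
\alpha(n)\ge\delta/4,\qquad \rho(n)\ge\sin(\pi\delta/2),\qquad \beta(n)=1 .
\]
\item Suppose that $\{Z_i\}$ is fractional Gaussian noise or FARIMA$(0,H-\frac12,0)$. If $G$ is neither level invariant nor even, then for every $n\ge w$,
\[
\alpha(n)=(2H-1)/4,\qquad \rho(n)=\sin\big(\pi(H-1/2)\big).
\]
\item Suppose that (\ref{eq:S}) holds for $j=2$ and that $\{Z_i\}$ has a spectral density bounded away from $0$. If $G$ is level invariant and is constant in a neighborhood of almost every point, then
\[
\beta(n)=O\big(n^{2H-3}L(n)\big).
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
Part (a) contains the theorem of \cite{BT16}. Indeed, if $G$ is even then so is $Q\circ G$. Hence $m\le m'$, and (\ref{eq:BT}) implies $\delta>0$. The Hermite rank plays no role in (a), and (b) shows that its constants are best possible for $m=1$.

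Parts (a) and (c) together give a criterion. Assume (\ref{eq:S}) and a spectral density bounded away from $0$, and let $G$ be a.e.\ locally constant. If $H>3/4$ or $G$ is not even, then \emph{$\{X_i\}$ is strong mixing if and only if $G$ is level invariant}.
\end{Rem}

We need some notation. Let $T$ be the shift, and let $\A$ be the algebra of bounded Borel functions of finitely many $X_i$, viewed as functions of $Z=\{Z_i\}$. As in the definition of the power rank by \citet{HH}, put
\[
\varphi_F(h)=\E F(Z+h),\qquad D=\sum_i\frac{\partial}{\partial h_i}.
\]
Since $\gamma(n)\to0$, finite blocks of $Z$ are nondegenerate. So $\varphi_F$ is an entire function of finitely many $h_i$, and it determines $F$ a.e. The definition extends to tempered distributions $F$ in finitely many coordinates. The resulting class of functions $\varphi_F$ is stable under differentiation and under multiplication by $h_i$.

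If $F^1,\ldots,F^N$ depend on blocks which are far apart, and $\varphi^v=\varphi_{F^v}$, then $\varphi_{F^1\cdots F^N}$ is given by the diagram formula
\begin{equation}\label{eq:star}
\varphi^1\star\cdots\star\varphi^N:=\sum_{(k_{uv})}\ \prod_{u<v}\frac1{k_{uv}!}\Big(\sum_{i,j}\gamma(i-j)\frac{\partial^{(u)}}{\partial h_i}\frac{\partial^{(v)}}{\partial h_j}\Big)^{k_{uv}}\varphi^1\cdots\varphi^N .
\end{equation}
Here $\partial^{(u)}$ acts on the $u$-th factor, and the sum is over loopless multigraphs with $k_{uv}$ edges between $u$ and $v$. Indeed, each $h$-derivative of $\varphi_{F^1\cdots F^N}$ at $0$ is holomorphic in the covariances between the blocks when these are small, and by the heat equation (\ref{eq:star}) is its Taylor series. In particular, the graphs with at least $E$ edges contribute $O(c^E)$ to this derivative, where $c$ is the largest of these covariances.

The following result replaces the polynomial $Q$. We prove it after deducing parts (a) and (b).

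\begin{Pro}\label{Pro:rank}
Suppose that $w=1$ or that (\ref{eq:S}) holds. If $G$ is not level invariant, then $D^m\varphi_F(0)\ne0$ for some $F\in\A$.
\end{Pro}

\begin{proof}[Proof of Theorem \ref{Thm:main}(a)]
Take $F$ from Proposition \ref{Pro:rank}, with $\E F=0$. Let $R=F-cH_m(Z_0)$, where $H_m$ is the Hermite polynomial and $c=D^m\varphi_F(0)/m!$. Then $D^m\varphi_R(0)=0$. All derivatives of $\varphi_R$ of order less than $m$ also vanish at $0$ (for $m=2$, use that $F$ is even). Since $\gamma(t+a)\sim\gamma(t)$ for fixed $a$, (\ref{eq:star}) gives $\Cov[R,T^tR]=o(\gamma(t)^m)$. As $\delta>0$, the variance of $\sum_{i=1}^NT^iR$ is $o(N^2\gamma(N)^m)$.

Now apply the non-central limit theorem \cite{DM,Taq} to $\{H_m(Z_i)\}$. It follows that the sums $N^{-1}\gamma(N)^{-m/2}\sum_{Na<i\le Nb}T^iF$ converge jointly in law to the increments $Y(b)-Y(a)$ of
\[
Y(t)=c'I_m\Big(\int_0^t\prod_{j=1}^m(s-y_j)_+^{H-3/2}\,ds\Big),\qquad c'\ne0,
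\]
where $I_m$ is the multiple Wiener--It\^o integral in $y$. The covariance of $\int f\,dY$ and $\int g\,dY$ is a positive multiple of $\iint f(s)g(t)|t-s|^{\delta-1}ds\,dt$.

Fix $n$. Call a pair $(U,V)$ of random vectors \emph{admissible} if the three dependence coefficients between $U$ and $V$ are at most $\alpha(n)$, $\beta(n)$ and $\rho(n)$. These coefficients can be computed with bounded continuous test functions, so admissibility passes to limits in law. Hence $(U,V)$ is admissible whenever $U$ and $V$ consist of linear combinations of increments of $Y$ in $(-\infty,0)$ and in $(0,\infty)$ respectively, or of $L^2$ limits of these.

Let $g(t)=t^{-(1+\delta)/2}1_{[1,K]}(t)$, $U=\int g(-t)\,dY(t)$ and $V=\int g(t)\,dY(t)$. Their variances and covariance grow like $\log K$, and their correlation $r_K$ tends to
\[
\frac{\int_0^\infty u^{-(1+\delta)/2}(1+u)^{\delta-1}du}{\int_0^\infty u^{-(1+\delta)/2}|1-u|^{\delta-1}du}
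=\frac{B\big(\frac{1-\delta}2,\frac{1-\delta}2\big)}{2B\big(\frac{1-\delta}2,\delta\big)}=\sin\frac{\pi\delta}2 .
\]
Replacing $Y(t)$ by $\lambda^{-(1+\delta)/2}Y(\lambda t)$ gives a copy $(U_\lambda,V_\lambda)$ of $(U,V)$, whose kernels are unitary dilates of those of $(U,V)$. Kernels can be approximated in $L^2$ by kernels supported where all $|y_j|\in[\epsilon,1/\epsilon]$. Therefore $(U_{\lambda^j},V_{\lambda^j})$, $j=1,\ldots,k$, become independent as $\lambda\to\infty$, and $k$ independent copies of $(U,V)$ form an admissible pair.

Let $k\to\infty$. Since $U$ and $V$ are dependent, the law of large numbers gives $\beta(n)=1$. By the central limit theorem, a Gaussian pair with correlation $r_K$ is admissible. So $\rho(n)\ge r_K$, and the signs of this pair give $\alpha(n)\ge(2\pi)^{-1}\arcsin r_K$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:main}(b)]
Here $\delta=2H-1$. Put $s=\sin(\pi\delta/2)$. By (a), it is enough to bound from above the coefficients between $\{Z_i,\,i\le0\}$ and $\{Z_i,\,i\ge1\}$.

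For $\rho$ we use the classical argument of \citet{HS}. The covariance of a finite linear combination of the future with one of the past is $c\int\hat u\,\overline{\hat v}\,|k|\,d\lambda$. For FARIMA, the integral is over $(-\pi,\pi)$, $k=(1-e^{i\lambda})^{-\delta}$, and $\hat u\overline{\hat v}$ is a polynomial in $e^{i\lambda}$ without constant term. For fractional Gaussian noise, it is over $\R$, $k=(-i\lambda)^{-\delta}$, and $\hat u\overline{\hat v}$ extends analytically to the upper half-plane, where it is $O(|\lambda|^{-2})$. In both cases $\int\hat u\,\overline{\hat v}\,k\,d\lambda=0$. Also $|\arg k|\le\pi\delta/2$, so that $\big||k|-\cos(\pi\delta/2)k\big|\le s|k|$. By the Cauchy--Schwarz inequality, the correlation is at most $s$. For Gaussian families the maximal correlation equals the maximal linear correlation \cite{KR}, so $\rho(n)\le s$.

For $\alpha$, put two finite blocks in canonical form, that is, as independent standard pairs $(U_j,V_j)$ with correlations in $[0,s]$. Then $V$ is obtained by independent randomization from a vector for which all these correlations equal $s$, so we may assume that they do. By the theorem of \citet{Bor}, among sets of given Gaussian measures, $P(U\in A,V\in B)$ is largest for parallel half-spaces. For these, $P(U\in A,V\in B)-P(U\in A)P(V\in B)$ is the integral over $r\in[0,s]$ of the bivariate normal density with correlation $r$ at a fixed point. This is at most $(2\pi)^{-1}\arcsin s=\delta/4$. Replacing $B$ by its complement handles the other sign.
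\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro:rank} for $w=1$]
Let $f=\arctan G-\E\arctan G(Z_0)$ and $a_j=\varphi_f^{(j)}(0)$, and let $p\ge1$ be the least index with $a_p\ne0$. Take $F=\prod_{v=1}^Nf(Z_{vn})$ with $n$ large. By (\ref{eq:star}), $D^m\varphi_F(0)$ is a sum of products $a_{j_1}\cdots a_{j_N}$ with positive coefficients of exact order $\gamma(n)^{(j_1+\cdots+j_N-m)/2}$. Here $j_v$ is the degree of $v$ plus the number of the $m$ derivatives which fall on $v$.

If $m=2$, take $N=2$. The leading terms all contain $a_p^2$, and the graph with $p-1$ edges provides one.

If $m=1$, let $r$ be the least odd index with $a_r\neq0$, and take $N\ge3$ odd with $(N-1)p\ge r$. Since $\sum j_v$ is odd, every nonzero term has $\sum j_v\ge r+(N-1)p$, and all terms with equality contain $a_ra_p^{N-1}$. There is such a term: the numbers $r-1,p,\ldots,p$ have an even sum and none exceeds the sum of the others, so they are the degrees of a loopless multigraph.

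In both cases the leading terms have one sign, so $D^m\varphi_F(0)\ne0$ for large $n$.
\end{proof}

For $w\ge2$, graphs with different numbers of edges can cancel. We therefore pass to a scaling limit of the whole algebra $\A$ and identify it. Two ideas are borrowed from field theory: the operator product expansion \cite{Wil}, and the positivity obtained by joining a configuration to its mirror image \cite{OS}.

\begin{proof}[Proof of Proposition \ref{Pro:rank} under (\ref{eq:S})]
Put $\nu=2-2H\in(0,1)$.

\medskip\noindent\emph{Step 1: the scaling limit.}
The substitution $h_i=\sum_{r\ge0}x_ri^r/r!$ turns each $\varphi_F$, injectively, into a formal power series in $x_0,x_1,\ldots$ Write $\partial_r=\partial/\partial x_r$, so that $D=\partial_0$. The shift $T^t$ becomes the map $O\mapsto O(t)$ which replaces $x_r$ by $x_r(t)=\sum_ax_{r+a}t^a/a!$. If we identify $\sum c_rx_r$ with $\sum c_rp^r$, then $x_r(t)$ is $p^re^{tp}$. Thus the forms $x_r(t)$, $r\ge0$, $t\in\R$, are linearly independent.

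Give $x_r$ the \emph{weight} $r+\nu/2$. Below, ``homogeneous'' and ``component'' refer to the weight, while ``degree'' is the usual degree. Let $[\,\cdot\,]_M$ be the truncation to the finitely many monomials of weight at most $M$. Convergence of series is coefficientwise.

Let $\sigma_n$ be the substitution $x_r\mapsto\gamma(n)^{1/2}n^{-r}x_r$. We let $n\to\infty$ along a fixed subsequence on which $L(n)$ converges in $[0,\infty]$. Then the ratio of any two of the sequences $\gamma(n)^{k/2}n^{-j}$ converges in $[0,\infty]$. So for each series $\varphi\ne0$ there are numbers $s_n$ such that $\sigma_n\varphi/s_n$ tends to a nonzero homogeneous polynomial, whose weight is the lowest weight in $\varphi$. We call $s_n$ the \emph{scale} and the limit the \emph{leading part} of $\varphi$.

Let $W$ be the span of the leading parts of the $\varphi_F$, $F\in\A$, and let $\overline W$ be its closure. By Gaussian elimination, the space $\A_M=\{[\varphi_F]_M:F\in\A\}$ has a basis whose leading parts form a basis of $[W]_M$. Hence $\dim\A_M=\dim[W]_M$, and every limit of a sequence $\sigma_n\varphi_{F_n}$ with $F_n\in\A$ lies in $\overline W$.

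Suppose that $\sigma_n\varphi^v/s_n^v\to O^v$ for $v=1,\ldots,N$, and let $t_1,\ldots,t_N$ be distinct integers. Then
\begin{equation}\label{eq:lim}
\frac{\sigma_n\big(T^{nt_1}\varphi^1\star\cdots\star T^{nt_N}\varphi^N\big)}{s^1_n\cdots s_n^N}\longrightarrow O^1(t_1)*\cdots*O^N(t_N).
\end{equation}
The right side is defined as in (\ref{eq:star}): an edge $uv$ now acts on $O^1,\ldots,O^N$ by
\[
\sum_{r,s}C_{rs}(t_u-t_v)\,\partial_r^{(u)}\partial_s^{(v)},\qquad C_{rs}(t)=(-1)^s\frac{d^{r+s}}{dt^{r+s}}|t|^{-\nu},
\]
and the $v$-th factor is then translated by $t_v$.

To prove (\ref{eq:lim}), expand $\varphi^v$ in the differences $\nabla^rh$ taken at the left end of its block. Such a difference is $x_r$ plus variables of higher weight, so the leading part is unchanged. By (\ref{eq:S}), an edge joining differences of orders $r$ and $s$ gives $\gamma(n)n^{-r-s}(C_{rs}(t_u-t_v)+o(1))$. An unpaired difference gives $\gamma(n)^{1/2}n^{-r}(x_r(t_v)+o(1))$. This proves convergence graph by graph. The graphs with at least $E$ edges contribute $O(n^C\gamma(n)^E)$ to a given coefficient, with $C$ independent of $E$, and are negligible when $E$ is large.

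In particular, $*$-products of elements of $W$ lie in $\overline W$.

\medskip\noindent\emph{Step 2: isolating one graph.}
Let $O^1,\ldots,O^N$ be homogeneous, and let $\mathcal U$ be a closed linear space containing $O^1(t_1)*\cdots*O^N(t_N)$ for all distinct integers $t_v$. Take a graph without multiple edges in which every vertex $v$, with at most one exception, has degree at least $\deg O^v-1$. We claim that its term lies in $\mathcal U$ for all distinct real $t_v$.

Apply to the product a linear functional which involves finitely many coefficients and vanishes on $\mathcal U$. The result is a finite sum of positively homogeneous functions of $t$. It vanishes at integer points, hence at rational points, hence at real points. Fix the order of the $t_v$. The term of a graph $(k_{uv})$ is $\prod|t_u-t_v|^{-\nu k_{uv}}$ times a rational function. Products whose exponents differ modulo $1$ have different monodromy around the hyperplanes $t_u=t_v$, so they are linearly independent over the rational functions. Hence the sum over each class of graphs with the same $(\nu k_{uv}\bmod1)$ vanishes.

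Since $\nu$ is not an integer, any other graph in the class of ours contains it and has at least two additional edges between some pair of vertices. One of these vertices then has degree greater than $\deg O^v$, and the term is zero. This proves the claim.

\medskip\noindent\emph{Step 3: for some $r_0$, the space $W$ is $\R[x_r:r\ge r_0]$ or the even part of this ring.}
We first find a quadratic form in $W$. Since $G$ is not constant, $W$ contains a homogeneous $O$ of some degree $k\ge1$. It has no terms of degree $k-1$, because $\nu/2$ is not an integer. The polynomial
\[
K(p_1,\ldots,p_k)=\sum_{r_1,\ldots,r_k}(\partial_{r_1}\cdots\partial_{r_k}O)\,p_1^{r_1}\cdots p_k^{r_k}
\]
is nonzero and symmetric, and its monomials have a common degree. So $K(-p)=\pm K(p)$. For $t>0$,
\[
C_{rs}(t)=\frac1{\Gamma(\nu)}\int_0^\infty(-y)^ry^se^{-ty}y^{\nu-1}dy .
\]
Accordingly, define the amplitude of a graph with degrees at most $k$ as follows. Attach $K(p)e^{t_v(p_1+\cdots+p_k)}$ to each vertex $v$, with its own $k$ variables. For each edge, set one variable at its left end to $y$ and one at its right end to $-y$, and integrate against $y^{\nu-1}dy/\Gamma(\nu)$ over $y>0$. The amplitude is a function of the unused variables. For a $k$-regular graph without multiple edges, it is the term of that graph in $O(t_1)*\cdots*O(t_N)$.

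Suppose that a graph has a nonzero amplitude $\Lambda$ and an unused variable at each vertex. Translate it so that all $t_v<0$. Its mirror image in $0$ has amplitude $\pm\Lambda(-\,\cdot\,)$. Joining every vertex to its image gives the amplitude
\[
\pm\int\Lambda(y,p)\Lambda(y,-p')\prod_v\frac{y_v^{\nu-1}dy_v}{\Gamma(\nu)} ,
\]
where $p$ and $p'$ are the variables still unused in the two halves. This is nonzero at $p'=-p$ for a suitable real $p$. Starting from one vertex and doubling $k$ times, we obtain the $k$-dimensional cube with a nonzero amplitude.

Delete one edge of the cube, with ends at $t$ and $t'$. The term of the remaining graph has the form $\sum b_{rs}x_r(t)x_s(t')$, with $\sum b_{rs}C_{rs}(t-t')\ne0$. It is therefore nonzero, and it lies in $\overline W$ by Step 2. So $W$ contains a nonzero homogeneous quadratic form.

If $q\in W$ is such a form and $r$ is the least index occurring in it, then the lowest component of the one-edge term of $q(t)*q(0)$ is a nonzero multiple of $x_r^2$. Thus $x_r^2\in W$ by Step 2. Let $r_0$ be the least index with $x_{r_0}^2\in W$, and put $\psi=x_{r_0}$. Step 2 gives three further facts.
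\begin{enumerate}[(i)]
\item The $*$-products of translates of $\psi^2$, including the empty product $1$, span a dense subspace of the even series in $x_r$, $r\ge r_0$. Indeed, a perfect matching gives a nonzero multiple of $\psi(t_1)\cdots\psi(t_N)$, and we may take Taylor coefficients in $t$.
\item Likewise, by the graph without edges, the $*$-products of translates of $x_s$ span a dense subspace of all series in $x_r$, $r\ge s$.
\item $W$ is stable under $x_r\partial_s$ and $\partial_s\partial_{s'}$ for all $r\ge r_0$ and $s,s'\ge0$. Indeed, in $\psi^2(t)*\psi^2(t')*O(0)$, the path $t$--$t'$--$0$ and the triangle give nonzero multiples of
\[
\psi(t)\sum_sC_{r_0s}(t')\partial_sO\qquad\text{and}\qquad\sum_{s,s'}C_{r_0s}(t)C_{r_0s'}(t')\partial_s\partial_{s'}O ,
\]
and we may separate the powers of $t$ and $t'$.
\end{enumerate}

Suppose that some homogeneous $O\in W$ involves a variable $x_s$ with $s<r_0$, and choose $O$ of least degree. Its second derivatives lie in $W$, so they involve no such variable. Hence the monomials of $O$ which do involve one have degree at most $2$. A polynomial in the operator $\mathcal N=\sum_{r\ge r_0}x_r\partial_r$ deletes the monomials with two or more factors of index at least $r_0$ and keeps the others. What remains is a linear or a quadratic form in $W$ involving an index below $r_0$. By (ii) or by the argument for $q$ above, this contradicts the choice of $r_0$.

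So $W\subset\R[x_r:r\ge r_0]$, and $W$ contains the even part by (i). If it contains anything else, then $\mathcal N$ isolates an element all of whose monomials have the same odd degree, and (iii) reduces this element to $\psi$. Then $W$ is the whole ring by (ii). This completes Step 3.

Let $\ell=1$ if $\psi\in W$, and $\ell=2$ otherwise. The elements of $W$ of least positive weight are the multiples of $\psi^\ell$. So there is $F_*\in\A$ such that $\varphi_*=\varphi_{F_*}$ has leading part $\psi^\ell$.

\medskip\noindent\emph{Step 4: derivations of $W$.}
For odd $j\ge1$, let $\mathcal L_j=\sum_i((T-T^{-1})^jh)_i\,\partial/\partial h_i$. The matrix $(T-T^{-1})^j$ is antisymmetric and commutes with $(\gamma(i-i'))$. Hence $\mathcal L_j$, like $D$, commutes with $T$ and satisfies the Leibniz rule for $\star$. Let $\Theta$ be one of the following maps:
\begin{itemize}
\item a finite sum $D-\sum_ja_j\mathcal L_j$;
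\item if $\ell=2$, the map taking a series to its odd part.
\end{itemize}
Suppose that $\Theta\varphi_*\ne0$, and let $\chi$ be its leading part. We claim that
\begin{equation}\label{eq:chi}
\chi=\ell\psi^{\ell-1}\eta,\quad\text{where $\eta$ is a constant or a multiple of one $x_r$ with $r-r_0$ odd.}
\end{equation}

Let $\epsilon_n$ be the scale of $\Theta\varphi_*$ divided by that of $\varphi_*$. For the second map, $\epsilon_n\to0$, and the Leibniz rule holds up to terms with two or more factors $\Theta\varphi$. These terms disappear in the limits below.

Fix $M$. By (i) or (ii), there are $*$-products $P^1,\ldots,P^b$ of integer translates of $\psi^\ell$ whose truncations form a basis of $[W]_M$. Let $\varphi^1_n,\ldots,\varphi^b_n$ be the corresponding $\star$-products of shifts of $\varphi_*$, normalized as in (\ref{eq:lim}). Then $\sigma_n\varphi_n^i\to P^i$, and $\epsilon_n^{-1}\sigma_n\Theta\varphi_n^i$ converges by the Leibniz rule and (\ref{eq:lim}). Comparing dimensions, we see that
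\begin{equation}\label{eq:basis}
[\varphi_n^1]_M,\ldots,[\varphi_n^b]_M\ \text{ form a basis of $\A_M$ for large $n$.}
\end{equation}
Now let $F_n\in\A$ and $\sigma_n\varphi_{F_n}\to O$. The coordinates of $[\varphi_{F_n}]_M$ in this basis converge to those of $[O]_M$ in the basis $[P^i]_M$. Since $\Theta$ lowers weights by less than $1$, the sequence $[\epsilon_n^{-1}\sigma_n\Theta\varphi_{F_n}]_{M-1}$ converges to a linear function of $[O]_M$. As $M$ is arbitrary, there is a continuous linear map $\theta$ on $\overline W$ such that $\epsilon_n^{-1}\sigma_n\Theta\varphi_{F_n}\to\theta O$ for all such sequences.

We have $\theta\psi^\ell=\chi$, and (\ref{eq:lim}) gives
\[
\theta\big(O(t)*O'(0)\big)=(\theta O)(t)*O'(0)+O(t)*(\theta O')(0),\qquad O,O'\in W .
\]
If $O$ and $O'$ have degree at most $2$, no graph on either side has more than two edges. The functions $|t|^{-k\nu}t^i$, with $k\in\{0,1,2\}$ and $i\in\mathbb Z$, are linearly independent on the nonzero integers. So for such $O,O'$ the Leibniz rule holds separately for the ordinary product $O(t)O'$, now for all real $t$, and for the one-edge term
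\[
\{O,O'\}=\sum_{r,s}C_{rs}(t)\,(\partial_rO)(t)\,\partial_sO' .
\]

If $\ell=1$, put $\eta=\chi$. Since $\{\psi,\psi\}$ is a constant and $\theta1=0$, we get
\begin{equation}\label{eq:eta}
\{\eta,\psi\}+\{\psi,\eta\}=0 .
\end{equation}
If $\ell=2$, put $B=\psi(t)\psi$ with $t\neq0$. Applying $\theta$ to $B^2=\psi^2(t)\psi^2$ gives $2B\,\theta B=\chi(t)\psi^2+\psi^2(t)\chi$. Setting $x_{r_0}=0$ shows that $\chi=2\psi\eta$ for a polynomial $\eta$, and then $\theta B=\eta(t)\psi+\psi(t)\eta$. Next apply $\theta$ to $\{\psi^2,\psi^2\}=4C_{r_0r_0}(t)B$. This gives
\[
4C_{r_0r_0}(t)\,\theta B+4B\big(\{\eta,\psi\}+\{\psi,\eta\}\big)=4C_{r_0r_0}(t)\,\theta B ,
\]
so (\ref{eq:eta}) holds again.

The first term of (\ref{eq:eta}) is a polynomial in the $x_r(t)$, and the second is a polynomial in the $x_r$. These forms are linearly independent, so both terms are constants. Separating the powers of $t$, we see that every $\partial_r\eta$ is constant. Finally, $C_{rr_0}=(-1)^{r-r_0}C_{r_0r}$, so $\partial_r\eta=0$ when $r-r_0$ is even. Since $\eta$ is homogeneous, (\ref{eq:chi}) follows.

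\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $r_0\ge1$, and start with $\Theta=D$. Maps of the first kind lower weights by at most $\nu/2$. So in (\ref{eq:chi}), $\eta$ must be a multiple of $x_{r_0+j}$ with $j\ge1$ odd. Then $\chi$ is a multiple of the leading part of $\mathcal L_j\varphi_*$, and we can cancel it by subtracting a multiple of $\mathcal L_j$ from $\Theta$. Repeat this as long as $\Theta\varphi_*\ne0$. The scale decreases each time, so $j$ strictly increases. We arrive at
\[
D\varphi_*=\mathcal L\varphi_*,\qquad \mathcal L=\sum_ja_j\mathcal L_j ,
\]
where the sum may be infinite. On linear forms, $\mathcal L$ is multiplication by the formal series $a(p)=\sum_ja_j(e^p-e^{-p})^j$.

Let $S$ be the span of the linear parts of $\varphi_*$ and of all its partial derivatives in $x$. This space is nonzero. It is finite-dimensional, because $\varphi_*$ depends on finitely many $h_i$. If $\mathcal P$ is a differential operator with constant coefficients, then so is $\mathcal P\mathcal L-\mathcal L\mathcal P$. Taking linear parts in
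\[
\mathcal L\mathcal P\varphi_*=\mathcal PD\varphi_*-(\mathcal P\mathcal L-\mathcal L\mathcal P)\varphi_*
\]
therefore gives $aS\subset S$. As $a(0)=0$, multiplication by $a$ raises the order of vanishing at $p=0$, and this forces $a=0$. Hence $D\varphi_*=0$. By (\ref{eq:basis}), $D\varphi_F=0$ for all $F\in\A$. Taking $F=\arctan X_0$, we find that $G$ is level invariant, contrary to the assumption.

So $r_0=0$, which gives $D^\ell\varphi_*(0)\ne0$. It remains to check that $\ell=m$. If $G$ is even, then $W$ is even and $\ell=2$. Conversely, let $\ell=2$. If $\varphi_*$ had a nonzero odd part, then by (\ref{eq:chi}) the leading part of this odd part would be a multiple of $x_0$. This is impossible, since $x_0$ has smaller weight than $x_0^2$. So $\varphi_*$ is even. By (\ref{eq:basis}), every $\varphi_F$ with $F\in\A$ is even, and so is $G$.
\end{proof}

We turn to the converse. The proof uses Gaussian interpolation, as in \citet{Sle}, and level invariance lets us replace $\gamma$ by its second difference.

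\begin{proof}[Proof of Theorem \ref{Thm:main}(c)]
We may assume that $w\ge2$ and $n>2w$. By the spectral assumption, we can write $Z=\sigma\xi+Z'$, where $\sigma>0$, the $\xi_i$ are i.i.d.\ standard normal, and $Z'$ is Gaussian and independent of $\xi$.

Let $\Phi$ be a Borel function of $X_{-M},\ldots,X_0,X_n,\ldots,X_{n+M}$ with $|\Phi|\le1$. It depends on the coordinates $z_k$ in the blocks $I=[-M,w-1]$ and $J=[n,n+M+w-1]$. For $s\in[0,1]$, let $\E_s$ be the expectation when the covariances of $Z'$ between $I$ and $J$ are multiplied by $s$. We must show that $\E_1\Phi-\E_0\Phi=O(\gamma(n)/n)$, uniformly in $M$ and $\Phi$.

In this proof, $\partial_k$ denotes the distributional derivative in $z_k$. Let $S_i$ be the sum of the $\partial_k$ over $k\ge i$ in the block of $i$. By level invariance, $S_i\Phi=0$ when $i$ is the left end of a block. Summing by parts in each block,
\begin{equation}\label{eq:interp}
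\frac{d}{ds}\E_s\Phi=\sum_{i\in I,\,j\in J}\gamma(j-i)\,\E_s\partial_i\partial_j\Phi=\sum_{i\in I,\,j\in J}\kappa(j-i)\,\E_sS_iS_j\Phi,
\end{equation}
where $\kappa(k)=-\nabla^2\gamma(k-1)=O(\gamma(k)/k^2)$.

Next we localize $S_i$. Choose a point of $\R^{2w-2}$ with a neighborhood on which $G$ is constant on each of the $w-1$ windows of $w$ consecutive coordinates. Let $b$ be a smooth function with values in $[0,1]$ and compact support in this neighborhood, equal to $1$ on an open ball $\mathcal B$. Put $b_l=b(z_{l-w+1},\ldots,z_{l+w-2})$ if these indices lie in one block, and $b_l=0$ otherwise.

Then $b_lS_l\Phi=0$. Indeed, $G$ is locally constant near the support of $b_l$ on the windows containing both $l-1$ and $l$, and the flow of $S_l$ either fixes or shifts uniformly every other window. Iterating $S_i\Phi=\partial_i\Phi+(1-b_{i+1})S_{i+1}\Phi$ up to the end of the block gives
\[
S_i\Phi=\sum_{k\ge i}u_{ik}\,\partial_k\Phi,\qquad u_{ik}=\prod_{i<l\le k}(1-b_l).
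\]
The two blocks involve different coordinates, so (\ref{eq:interp}) equals
\[
\E_s\sum_{k\in I,\,l\in J}U_{kl}\,\partial_k\partial_l\Phi,\qquad U_{kl}=\sum_{i\in I,\,i\le k}\ \sum_{j\in J,\,j\le l}\kappa(j-i)\,u_{ik}u_{jl}.
\]
Condition on $Z'$ and integrate by parts twice in $\xi$. The double Gaussian divergence is bounded from the Sobolev space $\mathbb D^{2,2}$ to $L^2$, with a constant independent of the dimension (\cite{Nua}, Section 1.5). So (\ref{eq:interp}) is bounded in absolute value by $C\|U\|$, where $\|U\|^2$ is the $\E_s$-expectation of the sum of the squares of all the $U_{kl}$ and of their first and second partial derivatives.

For $[i,i+a]$ inside a block, let $q_a$ bound the probability that no $b_l$ with $i<l\le i+a$ has its argument in $\mathcal B$. Outside this event, $u_{i,i+a}$ vanishes with all its derivatives. We can take $q_a$ decaying faster than any power of $a$, as follows. The covariance matrix of $Z'$ on $[i,i+a]$ has norm $O(a\gamma(a))$. By Gaussian concentration, for large $a$, we have $\sum_{k=i}^{i+a}(Z'_k)^2\le4(a+1)$ outside an event of probability $e^{-c/\gamma(a)}$. When this bound holds, there are at least $ca$ disjoint stretches of length $2w-2$ on which $|Z'|$ is bounded by a constant depending only on $w$. Given $Z'$, the values of $Z$ on these stretches fall in $\mathcal B$ independently, with probabilities bounded away from $0$. Thus $q_a=e^{-c/\gamma(a)}+e^{-c'a}$ works for large $a$.

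The product $u_{i,i+a}u_{j,j+a'}$ depends on at most $a+a'+4w$ coordinates, and its partial derivatives of order at most $2$ are uniformly bounded. Split $U$ according to $a=k-i$ and $a'=l-j$. The triangle and Cauchy--Schwarz inequalities give
\[
\|U\|\le C\sum_{a,a'\ge0}(1+a+a')(q_aq_{a'})^{1/4}\Big(\sum_{i<w,\ j\ge n}\kappa(j-i)^2\Big)^{1/2}=O\Big(\frac{\gamma(n)}n\Big).
\]
Integrating (\ref{eq:interp}) over $s\in[0,1]$ completes the proof.
\end{proof}

\begin{Rem}
Part (c) applies when $G$ codes the relative order of $z_1,\ldots,z_w$. So the ordinal patterns of fractional Gaussian noise are absolutely regular, with $\sum_n\beta(n)<\infty$, for every $H\in(1/2,1)$.

The exponent $2H-3$ is optimal. Let $X_i=\mathrm{sign}(Z_{i+1}-Z_i)$, $U=n^{-1/2}\sum_{-n<i\le0}X_i$ and $V=n^{-1/2}\sum_{n\le i<2n}X_i$. The arcsine formula shows that $|\Cov[U,V]|$ is of exact order $\gamma(n)/n$. The increments of $Z$ have summable covariances, so the decoupling inequality of \citet{KLS} gives $\E\prod_ie^{tX_i}\le\prod_i\|e^{tX_i}\|_r$ for a fixed $r<\infty$. Hence all moments of $U$ and $V$ are bounded in $n$. The standard inequality $|\Cov[U,V]|\le C\alpha(n)^{1-2/p}\|U\|_p\|V\|_p$ then gives $\alpha(n)\ge c_\epsilon n^{2H-3-\epsilon}$ for every $\epsilon>0$.
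\end{Rem}

\begin{Rem}
Level invariance alone does not imply strong mixing. If $X_i=Z_{i+1}-Z_i$, then the past and the future of $\{X_i\}$ determine those of $\{Z_i\}$, because long averages of $Z$ tend to $0$. So $\alpha(n)\ge(2H-1)/4$ by part (a).
\end{Rem}

\begin{Rem}
Theorem \ref{Thm:main} makes no claim when $G$ is even, not level invariant, and $H\le3/4$. We also do not prove that the constants in part (a) are optimal for $m=2$.
\end{Rem}

\end{document}
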